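\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\R}{\mathbf R}
\newcommand{\T}{\mathbf T}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Identification without Relevance: A Sharp Worst-Case Threshold for Peers-of-Peers Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear-in-means model is routinely estimated with the instruments $\G^2\X,\dots,\G^L\X$, on the strength of the identification conditions of Bramoull\'e, Djebbari and Fortin. We show that these conditions do not make the instruments relevant, and we determine how large $L$ must be. We assume i.i.d.\ covariates, an exogenous row-normalized network in which each agent names at most $\Delta$ peers, no fixed effects, and a peer effect with $0<|\beta|<1$. The worst case changes abruptly at $L=\log\Delta/\log(1/|\beta|)$, within a window that depends only on $\beta$. Above it, the instruments carry 99\% of the information in the optimal instrument on every identified network. Below it, there are identified populations of directed networks in which all first-stage coefficients on the instruments are exactly zero. No list of $o(\log\Delta)$ instruments, however it is built from the network and covariates, guarantees a fixed share of the information over an interval of $\beta$. On unweighted undirected networks, a fixed share still requires of order $\log\Delta$ lags in the worst case, and for every $\beta\in(0,1)$ the first stage with $\G^2\X$ alone can vanish or reverse its sign. Neither can happen when $\G$ is symmetric and the model is stable. This yields a single instrument that is relevant on every identified undirected network.
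\end{abstract}

\section{Introduction}

Much of what is known about peer effects in observational networks comes from the linear-in-means model,
\begin{equation}\label{eq:intro}
Y_i=\alpha+\beta\bar Y_i+\gamma X_i+\delta\bar X_i+\varepsilon_i,
\end{equation}
where bars denote averages over the peers of agent $i$. Outcomes are determined simultaneously, so $\bar Y_i$ is endogenous (Manski, 1993). Let $\G$ be the matrix that computes peer averages. Bramoull\'e, Djebbari and Fortin (2009) proved that the parameters are identified if $\beta\gamma+\delta\neq0$ and $\I,\G,\G^2$ are linearly independent. The usual next step is Two Stage Least Squares (TSLS) with the peers-of-peers instrument $\G^2\X$, sometimes joined by a few higher powers.

Canen and Chadha (2026) ask which networks give these instruments a useful first stage. They point to very sparse and very dense networks as sources of weakness, and to sign reversals beyond the stability boundary. Their question contains a more basic one. The identification theorem concerns the entire conditional mean of the outcome, which involves every power of $\G$, whereas the estimator uses only a few. When a peers-of-peers first stage is weak, does the network lack information, or do the instruments miss it?

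In this paper, we show that they can miss all of it, and we find the number of lags that rules this out. Throughout, covariates are i.i.d.\ given an exogenous network and there are no fixed effects. Our measure of performance is the share of the optimal instrument's first-stage information that a list of instruments carries.

First, we locate a sharp threshold for row-normalized networks in which nobody names more than $\Delta$ peers. Fix $0<|\beta|<1$. If $\Delta|\beta|^L$ is small, then $\G^2\X,\dots,\G^L\X$ carry almost all the information, whatever the size of the network and however popular some agents are. If $\Delta|\beta|^L$ is large, there is an identified population of directed networks in which they carry none. There, the Anderson--Rubin test based on these instruments has asymptotic power equal to its size, although $\beta$ can be estimated at the parametric rate. The number of lags that guarantees relevance is thus $\log\Delta/\log(1/|\beta|)+O(1)$.

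Second, we show that the logarithm cannot be avoided by a better choice of instruments. For any interval of values of $\beta$, there is a directed network on which every list of $p$ functions of the network and covariates carries a share $O(p/\log\Delta)$ at some $\beta$ in the interval.

Third, we turn to undirected networks. Even without weights, a fixed share can require of order $\log\Delta$ lags. Moreover, for each $\beta\in(0,1)$, pooling a clustered community with a star can cancel or reverse the first stage based on $\G^2\X$. The source of these failures is the asymmetry that row normalization creates. When $\G$ is symmetric and $|\beta|\|\G\|_2<1$, the first stage keeps its sign and $\G^2\X$ carries a share of at least $1-\beta^2\|\G\|_2^2$. We use this fact to build, from the transpose of $\G$, one instrument that is relevant on every identified undirected network.

Our negative results are worst-case statements. They delimit what can be guaranteed, and do not say how often such networks occur.

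Section~\ref{S2} discusses earlier work and Section~\ref{S3} states the results. Section~\ref{S4} works through a numerical example and Section~\ref{S5} concludes. Proofs are in Appendix~\ref{SA}.

\section{Related Literature}\label{S2}

Instruments built from powers of $\G$ go back at least to Kelejian and Prucha (1998), who impose the rank condition as an assumption. Lee (2003) estimates the optimal instrument of Chamberlain (1987) from a consistent first step. Kelejian, Prucha and Yuzefovich (2004) approximate it by a power series whose length grows with the sample. Our positive result also truncates a power series. Its error, however, is measured relative to the information that remains after partialling out $\X$ and $\G\X$. That information may be arbitrarily small, and we need no bound on column sums.

Several papers study weak identification in this model. Gibbons and Overman (2012) raise the concern for spatial lags. Tchuente (2019) considers highly transitive networks, and Hayes and Levin (2024) and Wang and Jadbabaie (2025) consider growing degrees. Canen and Chadha (2026) bound a proxy for the first-stage coefficient on Erd\H{o}s--R\'enyi graphs and give a spectral decomposition of the first-stage covariance for symmetric $\G$. The mechanisms in these papers are collinearity, vanishing variation and instability. In our examples of a zero first stage, the model is stable and the instruments have a nonsingular second-moment matrix. We are not aware of earlier examples of this kind, or of a lower bound on the number of instruments required.

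Our question has a counterpart in numerical linear algebra. Residual polynomials, which we use for the upper bounds, are the standard tool for analyzing Krylov methods (Saad and Schultz, 1986). Such methods can stagnate completely on suitable matrices (Greenbaum, Pt\'ak and Strako\v{s}, 1996; Zavorin, O'Leary and Elman, 2003). That phenomenon suggested our negative results. The work here lies in producing it with matrices of peer averages, at the smallest possible order of degree.

\section{Instrument Relevance in the Linear-in-Means Model}\label{S3}

\subsection{Model}

In matrix form, \eqref{eq:intro} reads
\begin{equation}\label{eq:model}
\Y=\alpha\iota+\beta\G\Y+\gamma\X+\delta\G\X+\varepsilon .
\end{equation}
We let $\G$ be drawn from a \emph{population}, that is, a probability distribution on finitely many finite networks. This covers samples of villages or classrooms. A single network of any size is the case of a point mass.

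\begin{assumption}\label{A1}
\begin{enumerate}[(i)]
\item Given $\G$, the scalars $X_i$ are i.i.d.\ with mean zero and a fixed variance $\sigma_x^2\in(0,\infty)$.
\item $\E[\varepsilon\mid\X,\G]=0$ and $\E[\varepsilon'\varepsilon]<\infty$.
\item $\psi:=\beta\gamma+\delta\neq0$.
\item $|\beta|<1$, and $\G$ is nonnegative, with zero diagonal and rows summing to one.
\end{enumerate}
\end{assumption}

Under (iv), centering $\X$ only changes the intercept. Agent $i$ \emph{names} $j$ if $g_{ij}>0$, and the \emph{degree} of $i$ is the number of agents she names. A network is \emph{unweighted} if every agent gives equal weight to those she names. It is \emph{undirected} if $\G=\mathbf D^{-1}\mathbf A$, where $\mathbf A$ is symmetric and $\mathbf D$ is the diagonal matrix of its row sums.

\subsection{Identification and the First Stage}

Following Bramoull\'e et al.\ (2009), we call a population \emph{identified} if no nontrivial linear combination of $\I,\G,\G^2$ vanishes almost surely. One agent with a peer of a peer who is neither herself nor her peer is enough. Solving \eqref{eq:model} gives
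\begin{equation}\label{eq:mean}
\E[\G\Y\mid\X,\G]=\frac{\alpha}{1-\beta}\iota+\gamma\G\X+\psi\R\X,
\qquad \R:=\G^2(\I-\beta\G)^{-1}.
\end{equation}
The first stage with $L\ge2$ lags is the population regression
\begin{equation}\label{eq:fs}
\G\Y=\tilde\alpha\iota+\pi_0\X+\pi_1\G\X+\sum_{k=2}^L\pi_k\G^k\X+\tilde\varepsilon .
\end{equation}

Random vectors carry the inner product $\E[u'v]$, and matrices the inner product $\ip{\mathbf B}{\mathbf C}=\E\Tr(\mathbf B'\mathbf C)$. Both norms are written $\|\cdot\|$. Since $\E[(\mathbf B\X)'\mathbf C\X]=\sigma_x^2\ip{\mathbf B}{\mathbf C}$ and $\E[\iota'\mathbf B\X]=0$, regression \eqref{eq:fs} reduces to a projection of matrices. Let $P_L$ be the orthogonal projection onto $\mathcal V_L=\operatorname{span}(\I,\G,\dots,\G^L)$, and put
\[
\T:=\R-P_1\R .
\]
By \eqref{eq:mean}, $\psi\T\X$ is the optimal instrument after partialling out $W=(\iota,\X,\G\X)$. It is nonzero in an identified population. Indeed, $\R=a\I+b\G$ would give the nontrivial relation $(1+b\beta)\G^2+(a\beta-b)\G-a\I=0$.

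\begin{definition}[Information share]
In an identified population, let $Z$ be a finite list of square-integrable instruments that are functions of $(\X,\G)$. Its \emph{share} $\varrho(Z)$ is the squared norm of the projection of $\T\X/\|\T\X\|$ onto the span of $(W,Z)$. For $Z=(\G^2\X,\dots,\G^L\X)$ this is
\[
\varrho_L=\|P_L\T\|^2/\|\T\|^2 .
\]
\end{definition}

The rank condition for TSLS holds exactly when the share is positive. With many independent networks and uncorrelated homoskedastic errors of variance $\sigma^2$, the usual formula for the asymptotic variance of the TSLS estimator of $\beta$ becomes $\sigma^2/(\psi^2\sigma_x^2\|\T\|^2\varrho(Z))$. The factor $\|\T\|^2$ measures what the network offers, and $\varrho(Z)$ measures how much of it the instruments use.

\subsection{How Many Lags Are Needed?}

Our main result gives matching upper and lower bounds.

\begin{theorem}[Threshold for relevance]\label{T1}
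Suppose Assumption~\ref{A1} holds, $\beta\neq0$ and $L\geq2$.
\begin{enumerate}[(i)]
\item In every identified population with degrees at most $\Delta$,
\[
\varrho_L\;\ge\;1-\left(\frac{(\Delta+1)|\beta|^{L-1}}{1-|\beta|}\right)^{2}.
\]
\item There is a constant $C_\beta$, depending only on $\beta$, with the following property. If $\Delta|\beta|^L\ge C_\beta$, there is an identified population of unweighted directed networks with degrees at most $\Delta$ in which the regressors in \eqref{eq:fs} are linearly independent and
\[
\pi_2=\dots=\pi_L=0,\qquad\text{that is,}\qquad \varrho_L=0 .
\]
If $\beta$ is rational, the population can be taken to be a single network.
\end{enumerate}
\end{theorem}

Hence, for fixed $\beta$, the smallest $L$ that guarantees relevance and the smallest $L$ that guarantees a share of 99\% both equal
\[
\frac{\log\Delta}{\log(1/|\beta|)}+O(1).
\]
Part (i) can be applied before outcomes are collected, given a bound on $|\beta|$. For example, if respondents name at most ten friends and $|\beta|\le1/2$, then six lags guarantee half of the information and nine lags guarantee 99\%. The constant in (ii) is large, and we have not tried to optimize it.

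To see where the threshold comes from, read row $i$ of $\G^k$ as the law of a $k$-step random walk from $i$. After two steps the walk may be spread over $\Delta^2$ agents, which gives the instrument a variance of order $\Delta^{-2}$. After $L+1$ steps it may have reconverged on one agent, who then contributes a variance of order $\beta^{2L}$ to the optimal instrument. The two are comparable when $\Delta|\beta|^L\asymp1$. Exact irrelevance needs one more ingredient. If the walk reconverges on a direct peer, it distorts the coefficient on the control $\G\X$. Short loops elsewhere in the network then pass this distortion on to each instrument separately.

Weak-instrument robust inference remains valid in such a population, but it is uninformative.

\begin{corollary}\label{C1}
Draw $M$ independent networks from the population in Theorem~\ref{T1}(ii), with covariates and errors that are nondegenerate i.i.d.\ normal, independent of each other and of the network. For every $\beta_0\in(-1,1)$, the Anderson--Rubin (1949) test of $\beta=\beta_0$ based on $\G^2\X,\dots,\G^L\X$, clustered by network, rejects with probability tending to its nominal level as $M\to\infty$. TSLS with a sufficiently large fixed number of lags is $\sqrt M$-consistent.
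\end{corollary}

\subsection{Other Network-Based Instruments}

One might hope that a short list of better instruments, tailored to the observed network, would avoid the logarithm. No such list exists when $\beta$ is unknown.

\begin{theorem}[No short list of instruments]\label{T2}
Let $\mathcal B\subset(-1,1)$ be an interval of positive length. There are constants $C,\Delta_0$, depending only on $\mathcal B$, with the following property. For every integer $\Delta\ge\Delta_0$ there is an identified, unweighted, directed network with degrees at most $\Delta$ on which, under Assumption~\ref{A1}, every list $Z$ of $p\ge1$ instruments not depending on $\beta$ satisfies
\[
\inf_{\beta\in\mathcal B}\varrho(Z)\le \frac{Cp}{\log\Delta}.
\]
\end{theorem}

The instruments may use the entire network and may be nonlinear in $\X$. Together with Theorem~\ref{T1}(i), this shows that for a compact interval the number of instruments needed to guarantee a fixed share is of exact order $\log\Delta$, and that powers of $\G$ attain this order. Two-step estimators, which insert an estimate of $\beta$ into the optimal instrument, fall outside Theorem~\ref{T2}. Their usual justification requires a consistent first step, and Theorem~\ref{T1} says how many lags guarantee one.

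\subsection{Undirected Networks and Sign Reversals}

The networks used so far are directed. The problem does not disappear when links are mutual.

\begin{theorem}[Undirected networks]\label{T3}
Suppose Assumption~\ref{A1} holds.
\begin{enumerate}[(i)]
\item Let $\beta\in(0,1)$ and $L=2$. There is an identified, unweighted, undirected network on which $\pi_2$ and $\psi$ have opposite signs. There is also an identified population of two connected, unweighted, undirected networks in which $\pi_2=0$.
\item Let $\beta\ne0$, $L\ge2$ and $\Delta\ge8$. There is an identified, connected, unweighted, undirected network with degrees at most $\Delta$ on which
\[
\varrho_L\le C\,L\,(2/|\beta|)^{2L}\,\Delta^{-1/3},
\]
where $C$ depends only on $\beta$.
\item Let $\beta\neq0$ and $L\ge2$. There is an identified population of weighted undirected networks in which $\varrho_L=0$.
\end{enumerate}
\end{theorem}

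Part (ii) and Theorem~\ref{T1}(i) show that order $\log\Delta$ lags are necessary and sufficient for a fixed share on undirected networks too. The reversal in (i) differs from the one discussed by Canen and Chadha (2026), which is driven by eigenvalues $\lambda$ with $\beta\lambda>1$. Here the model is stable, $\beta$ may be arbitrarily small, and $\gamma$ and $\delta$ may both be positive.

\subsection{Symmetry and a Reversed Instrument}

The unscaled and scaled specifications of Canen and Chadha (2026) use a symmetric $\G$ whose rows need not sum to one. The first term of \eqref{eq:mean} is then $\alpha\G(\I-\beta\G)^{-1}\iota$, which is still orthogonal to every $\mathbf B\X$. We keep the definitions of $\T$ and $\varrho_L$, so the share is now relative to the best instrument that is linear in $\X$.

\begin{prop}[Symmetric networks]\label{P1}
Suppose Assumption~\ref{A1}(i)--(iii) holds in an identified population of symmetric matrices whose spectral norms satisfy $|\beta|\|\G\|_2\le\omega<1$. Then $\varrho_L\ge1-\omega^{2L-2}$. For $L=2$,
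\[
(1+\omega)^{-3}\le\pi_2/\psi\le(1-\omega)^{-3}.
\]
\end{prop}

These bounds hold at every density. They concern the coefficient in \eqref{eq:fs}, and not the unresidualized proxy with deleted diagonal that Canen and Chadha bound. The instrument can still be weak because it varies too little. Away from the stability boundary, though, no instrument linear in $\X$ would then do much better.

A row-normalized undirected network is similar to a symmetric matrix, so traces of its powers behave as in the symmetric case. We can make the first stage depend only on such traces by reversing the direction of averaging. With $n$ the number of agents and $\X$ centered, define
\begin{equation}\label{eq:rev}
Z^{\mathrm{rev}}=(\G')^2\X-\frac{\E\Tr\G^3}{\E\Tr\G^2}\,\G'\X-\frac{\E\Tr\G^2}{\E\, n}\,\X .
\end{equation}

\begin{prop}[A relevant instrument for undirected networks]\label{P2}
Suppose Assumption~\ref{A1} holds in an identified population of undirected, possibly weighted, networks. Let $\kappa$ bound the ratio of any two diagonal entries of $\mathbf D$. Then $Z^{\mathrm{rev}}$ is orthogonal to $W$, the moment $\E[(Z^{\mathrm{rev}})'\G\Y]$ is nonzero and has the sign of $\psi$, and
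\[
\varrho(Z^{\mathrm{rev}})\ge(1-\beta^2)/\kappa^2 .
\]
\end{prop}

Thus, on undirected networks, adding $\G'\X$ and $(\G')^2\X$ to the usual instruments makes the identification conditions of Bramoull\'e et al.\ (2009) sufficient for the rank condition.\footnote{For $\beta\ge0$ there is another route, in the spirit of the excluded peers of De Giorgi, Pellizzari and Redaelli (2010). The sum of $X_j$ over agents at distance exactly two is relevant whenever such agents exist, because $T_{ij}=R_{ij}>0$ for those pairs. This argument also covers directed networks. By Theorem~\ref{T2}, it cannot guarantee a fixed share on them.}

\section{Numerical Illustration}\label{S4}

The construction behind Theorem~\ref{T3}(i) works at moderate sizes. Place 400 agents on a $20\times20$ grid and link two of them if they share a row or a column, as with people who share a school or a workplace. Add a separate star, with one hub and $m$ leaves. We set $\beta=0.95$, one of the two values used in the simulations of Canen and Chadha (2026).

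The population quantities have closed forms. On the grid, $\G$ is symmetric, with eigenvalues $1$, $9/19$ and $-1/19$ of multiplicities $1$, $38$ and $361$. On the star, $\G^3=\G$, so that
\begin{equation}\label{eq:star}
\R=\frac{\G^2+\beta\G}{1-\beta^2},\quad \|\G\|^2=m+\frac1m,\quad \ip{\G}{\G^2}=0,\quad \|\G^2\|^2=\Tr\G^2=2 .
\end{equation}

\begin{table}[ht]
\centering
\caption{Population first stage for a grid and a star, $\beta=0.95$ and $L=2$}\label{tab}
\begin{tabular}{lccc}
\toprule
Leaves & $\pi_2/\psi$ & Share of $\G^2\X$ & Share of $Z^{\mathrm{rev}}$\\
\midrule
No star & $34.6$ & $1$ & $1$\\
20 & $1.61$ & $0.011$ & $0.116$\\
50 & $0.007$ & $2\times10^{-7}$ & $0.056$\\
100 & $-0.60$ & $0.0015$ & $0.031$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} reports the results. On either component alone, $\G^2\X$ has share one. With 50 leaves, the pooled share is below one millionth. The leaves have highly variable peer averages, so they largely determine the coefficient on $\G\X$, and feedback through the hub makes that coefficient large. The regression therefore overpredicts the influence of direct peers on the grid. Since many peers of peers on the grid are also peers, the coefficient on $\G^2\X$ falls to compensate.

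\section{Conclusion}\label{S5}

Identification of the linear-in-means model does not imply that peers-of-peers instruments are relevant. For row-normalized networks with i.i.d.\ covariates and degrees at most $\Delta$, the worst case turns on whether $\Delta|\beta|^L$ is large or small. A weak first stage in such a network may therefore reflect the choice of instruments. More lags, or reversed instruments when links are mutual, can reveal this.

Two questions about unweighted undirected networks remain open. We have not found the sharp constant in front of $\log\Delta$, and we do not know whether exact irrelevance can occur there for $L\ge3$. Fixed effects and covariates that are correlated along links also require separate analysis.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics} 20, 46--63.

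Bramoull\'e, Y., H. Djebbari and B. Fortin (2009). Identification of peer effects through social networks. \emph{Journal of Econometrics} 150, 41--55.

Canen, N. and S. Chadha (2026). Empirical challenges with peers-of-peers instruments in the linear-in-means model. arXiv:2602.24215.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34, 305--334.

De Giorgi, G., M. Pellizzari and S. Redaelli (2010). Identification of social interactions through partially overlapping peer groups. \emph{American Economic Journal: Applied Economics} 2, 241--275.

Gibbons, S. and H. G. Overman (2012). Mostly pointless spatial econometrics? \emph{Journal of Regional Science} 52, 172--191.

Greenbaum, A., V. Pt\'ak and Z. Strako\v{s} (1996). Any nonincreasing convergence curve is possible for GMRES. \emph{SIAM Journal on Matrix Analysis and Applications} 17, 465--469.

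Hayes, A. and K. Levin (2024). Peer effects in the linear-in-means model may be inestimable even when identified. arXiv:2410.10772.

Kelejian, H. H. and I. R. Prucha (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. \emph{Journal of Real Estate Finance and Economics} 17, 99--121.

Kelejian, H. H., I. R. Prucha and Y. Yuzefovich (2004). Instrumental variable estimation of a spatial autoregressive model with autoregressive disturbances: Large and small sample results. \emph{Advances in Econometrics} 18, 163--198.

Lee, L.-F. (2003). Best spatial two-stage least squares estimators for a spatial autoregressive model with autoregressive disturbances. \emph{Econometric Reviews} 22, 307--335.

Manski, C. F. (1993). Identification of endogenous social effects: The reflection problem. \emph{Review of Economic Studies} 60, 531--542.

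Saad, Y. and M. H. Schultz (1986). GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. \emph{SIAM Journal on Scientific and Statistical Computing} 7, 856--869.

Tchuente, G. (2019). Weak identification and estimation of social interaction models. Preprint.

Wang, W. W. and A. Jadbabaie (2025). Weak identification in peer effects estimation. arXiv:2508.04897.

Zavorin, I., D. P. O'Leary and H. Elman (2003). Complete stagnation of GMRES. \emph{Linear Algebra and its Applications} 367, 165--183.
\par\endgroup

\appendix
\section{Proofs}\label{SA}

Write $\Lambda=1/(1-|\beta|)$ and $G^k_{ij}=(\G^k)_{ij}$. Under Assumption~\ref{A1}(iv), $\|t\G\|_1\le\|t\|_1$ for every row vector $t$. In particular, every row of $\R=\sum_{k\ge2}\beta^{k-2}\G^k$ has $\ell_1$ norm at most $\Lambda$. Also $\ip{\I}{\G}=0$.

\subsection{Proof of Theorem \ref{T1}(i)}

Since $\T=\R-a\I-b\G$ for some scalars $a,b$, the matrix $\mathbf H=\T(\I-\beta\G)$ lies in $\mathcal V_2$. Hence $\T-\beta^{L-1}\T\G^{L-1}=\mathbf H\sum_{k=0}^{L-2}\beta^k\G^k$ lies in $\mathcal V_L$, and
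\begin{equation}\label{eq:resid}
(1-\varrho_L)\|\T\|^2=\|\T-P_L\T\|^2\le\beta^{2L-2}\|\T\G^{L-1}\|^2 .
\end{equation}
Let $t$ be row $i$ of $\T$, and let $B$ be the set of agents reachable from $i$ in at most two steps. Then $|B|\le(\Delta+1)^2$. Row $i$ of $\mathbf H$ vanishes outside $B$, so $t_j=\beta(t\G)_j$ for $j\notin B$. Therefore
\[
\|t\|_1\le\sum_{j\in B}|t_j|+|\beta|\|t\|_1\le(\Delta+1)\|t\|_2+|\beta|\|t\|_1 .
\]
It follows that $\|t\G^{L-1}\|_2\le\|t\G^{L-1}\|_1\le\|t\|_1\le\Lambda(\Delta+1)\|t\|_2$. Square, sum over rows, take expectations and substitute into \eqref{eq:resid}. \qed

\subsection{Proof of Theorem \ref{T1}(ii)}\label{SA2}

Put $b=1/(4-\beta)\in(1/5,1/3)$. We construct a population in which $\R-a\I-b\G$ is orthogonal to $\mathcal V_L$ for some $a$. Take $C_\beta\ge16$, and set $m=4\lfloor\Delta/16\rfloor$ and $K=m|\beta|^L$. Then $\Delta/8\le m\le\Delta/4$ and $K\ge C_\beta/8\geq 2$. All degrees below are at most $4m$.

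\medskip\noindent\emph{Step 1: Cores, followers and profiles.}
A \emph{core} is an unweighted network divided into classes such that, for any classes $A$ and $B$, all agents of $A$ name equally many agents of $B$, and all agents of $B$ are named by equally many agents of $A$. For distinct classes, each agent of $A$ can be made to name $r$ agents of $B$ in this way whenever $r\le|B|$ and $|B|$ divides $r|A|$: let agent $u$ name $ur,\dots,ur+r-1$ modulo $|B|$. A \emph{sink} is a class split into pairs who name only each other. A \emph{chain} is a sequence of classes of equal size in which each agent, except in the last class, names just one agent, who lies in the next class.

A \emph{follower} is an extra agent who is named by nobody and who names all agents in certain classes. Adding followers does not change the other rows of any power of $\G$, apart from appending zeros. For a follower $i$ and $k\ge1$, row $i$ of $\G^k$ is constant on each class. Let $q_k(A)$ be its total mass on class $A$, and put
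\[
\tau(A)=\sum_{t\ge2}\beta^{t-2}q_t(A)-b\,q_1(A).
\]
The \emph{profile} of the follower is the vector $v\in\mathbb R^L$ with coordinates
\begin{equation}\label{eq:profile}
v_k=\sum_jG^k_{ij}(\R-a\I-b\G)_{ij}=\sum_A\frac{q_k(A)\tau(A)}{|A|},\qquad 1\le k\le L.
\end{equation}
It does not depend on $a$, because $G^k_{ii}=0$. The sum of $|\tau(A)|$ over classes not named by the follower is at most $\Lambda$. Below, $e_k$ is the $k$-th unit vector.

\medskip\noindent\emph{Step 2: A long loop.}
Take a class $Q$ of size $m$, a singleton class $\{j\}$, and a follower who names all $m+1$ of these agents. Let $s$ be the even number in $\{L-1,L\}$. The remaining links are as follows.
\begin{itemize}
\item Each agent of $Q$ names the other $m-1$ agents of $Q$ and $3(m-1)$ agents of $U_1$.
\item $U_1,\dots,U_s$ is a chain of classes of size $3m(m-1)$. Each agent of $U_s$ names only $j$.
\item Agent $j$ names all of $D_1$. Here $D_1,\dots,D_L$ is a chain of classes of size $m$, and $D_L$ is a sink.
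\end{itemize}
With $c=m/(m+1)$ we have $q_t(Q)=c\,4^{1-t}$. Hence $\tau(Q)=c/(4-\beta)-bc=0$. The mass at $j$ is $1/(m+1)$ at time $1$, is $\frac34c\,4^{-u}$ at time $s+2+u$ for $u\ge0$, and is zero otherwise. Thus
\[
\tau(\{j\})=\frac{b\,(3m\beta^s-1)}{m+1},\qquad
v_1=\frac{b\,(3m\beta^s-1)}{(m+1)^2}\ge\frac{K}{10m^2},
\]
where we used $\beta^s\ge|\beta|^L$.

Since $s+2>L$, only the classes $U_l$ and $D_l$ contribute to $v_2,\dots,v_L$. The walk visits each $U_l$ at most once, so $\sum_kq_k(U_l)\le1$. Up to time $L$, only the initial mass at $j$ reaches the classes $D_l$, and it visits each at most once. So $\sum_{k\le L}q_k(D_l)\le1/(m+1)$. In both cases $\sum_{k\le L}q_k(A)/|A|\le m^{-2}$. By \eqref{eq:profile}, $\sum_{k=2}^L|v_k|\le\Lambda/m^2$, and so
\begin{equation}\label{eq:long}
\|v/v_1-e_1\|_1\le10\Lambda/K .
\end{equation}

\medskip\noindent\emph{Step 3: Short loops.}
Let $x\in\{0,\frac18,\frac12\}$ and $y\in\{0,\frac18\}$. If $y>0$, also fix $k\in\{3,\dots,L\}$; for $L=2$ we use only $y=0$. Take classes $J$ and $F$ of size $m$, and a follower who names all $2m$ of their agents. Each agent of $J$ names $m$ agents in a sink of size $m^2$. Each agent of $F$ names $2m$ agents:
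\begin{itemize}
\item $2mx$ of them in $J$;
\item $2my$ of them in the first class of a chain of $k-2$ classes of size $m^2/4$, present only if $y>0$, whose last class has each agent naming one agent of $J$;
\item the rest in another sink, of size $2m^2(1-x-y)$.
\end{itemize}
The divisibility conditions hold because $4$ divides $m$. The mass on $F$ is $1/2$ at time $1$. The mass on $J$ is $1/2$, $x/2$ and $y/2$ at times $1$, $2$ and $k$. At other times both are zero. With $u=x+y\beta^{k-2}-b$, we get $\tau(J)=u/2$ and $\tau(F)=-b/2$. All other classes have size at least $m^2/4$, so together they contribute at most $4\Lambda/m^2$ in absolute value to each coordinate of $v$. Since $L|\beta|^L\le\Lambda$,
\begin{equation}\label{eq:short}
\big\|4mv-\big[(u-b)e_1+xu\,e_2+yu\,e_k\big]\big\|_1\le\frac{16\Lambda L}{m}\le\frac{16\Lambda^2}{K}=:\eta .
\end{equation}

\medskip\noindent\emph{Step 4: The profiles surround the origin.}
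We claim that, if $\eta$ is below an absolute constant, the origin is interior to the convex hull of these finitely many profiles. Otherwise there is a $w$ with $\|w\|_\infty=1$ and $w'v\ge0$ for every profile. We bound its coordinates in turn. All implied constants are absolute, since $|u|\le1$ and $|u-b|\le1$.

By \eqref{eq:long}, $w_1\ge-\eta$. By \eqref{eq:short} with $x=y=0$, we have $-2bw_1\ge-\eta$. So $w_1=O(\eta)$.

Next take $y=0$. For $x=\frac18$ we have $u<-\frac3{40}$, and for $x=\frac12$ we have $u>\frac16$. In both cases \eqref{eq:short} gives $xu\,w_2\ge-O(\eta)$. So $w_2=O(\eta)$.

Finally take $y=\frac18$ and any $k\ge3$. For $x=0$ we have $u<-\frac3{40}$, and for $x=\frac12$ we have $u>\frac1{24}$. In both cases $yu\,w_k\ge-O(\eta)$. So $w_k=O(\eta)$, uniformly in $k$.

For small $\eta$ this contradicts $\|w\|_\infty=1$. It therefore suffices to take $C_\beta$ to be a large absolute multiple of $\Lambda^2$.

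\medskip\noindent\emph{Step 5: The population.}
Form the disjoint union of all the cores above, with $n_0$ agents in total. For each profile $v$, obtain a network $\G_v$ by adding $N$ followers with that profile. Followers have $R_{ii}=0$, so $a=\Tr\R/(n_0+N)$ is the same for all these networks, and $|a|\le\Lambda$. The matrix $\T_0=\R-a\I-b\G$ has zero trace on each of them. If $\G_v$ is drawn with probability $\xi_v$, then
\begin{equation}\label{eq:Phi}
\big(\ip{\G^k}{\T_0}\big)_{k=1}^L=g+N\sum_v\xi_v\,v=:\Phi(\xi).
\end{equation}
Here $g$ is the contribution of the core rows. It does not depend on $\xi$, and it is bounded as $N\to\infty$. By Step 4, for large $N$ the point $-g/N$ is interior to the convex hull of the profiles. So $\Phi(\xi)=0$ for some probability vector $\xi$. Then $\T_0$ is orthogonal to $\mathcal V_L$, which means that $\T=\T_0$ and $P_L\T=0$.

Row $j$ of $\G^k$, for the agent $j$ of Step 2, is supported on $D_k$ when $1\le k\le L$. Hence $\I,\G,\dots,\G^L$ are linearly independent. The population is thus identified, the regressors in \eqref{eq:fs} are linearly independent, and $\pi_2=\dots=\pi_L=0$.

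If $\beta$ is rational, so are $g$ and the profiles. The polytope of solutions $\xi$ then has a rational vertex. A disjoint union of copies of the $\G_v$ in those proportions is a single network with the required properties. \qed

\subsection{Proof of Corollary \ref{C1}}

The test is the clustered Wald test that the coefficients on the instruments vanish in the regression of $\Y-\beta_0\G\Y$ on $\mathbf Z=(\iota,\X,\G\X,\dots,\G^L\X)$. Their population values are $(\beta-\beta_0)\pi_k=0$, and $\E[\mathbf Z'\mathbf Z]$ is nonsingular. The population residual $u$ is a function of $(\X,\G)$ plus $(\I-\beta_0\G)(\I-\beta\G)^{-1}\varepsilon$. The last matrix is invertible, so $c'\mathbf Z'u$ has positive conditional variance whenever $\mathbf Zc\ne0$. Hence $\mathbf Z'u$ has a nonsingular covariance matrix. All moments are finite, so the central limit theorem across networks gives the statistic a $\chi^2_{L-1}$ limit.

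For the last claim, Theorem~\ref{T1}(i) gives a positive share with enough lags. After dropping any redundant instruments, the standard theory of TSLS applies. \qed

\subsection{Proof of Theorem \ref{T2}}

Shrink $\mathcal B$ to a compact interval of length $h>0$ that excludes zero. The positive constants $c,c',C$ depend only on this interval. Let $K\ge2$, and let $\beta_1,\dots,\beta_K$ be equally spaced points that include its endpoints. Put $\ell_t(z)=\prod_{s\ne t}(z-\beta_s)$, so that
\[
|\ell_t(\beta_t)|=\Big(\frac h{K-1}\Big)^{K-1}(t-1)!\,(K-t)!\ge\Big(\frac h{2e}\Big)^{K-1}.
\]
Define
\[
\varphi_0(z)=\frac{z^2+\dots+z^{K+2}}{K+1},\qquad
\varphi_t(z)=\varphi_0(z)+\frac{z^2(1-z)\ell_t(z)}{2^K(K+1)},\quad 1\le t\le K.
\]
The coefficients of $(1-z)\ell_t(z)$ have absolute sum at most $2^K$. Hence $\varphi_t$ is the generating function of a probability distribution on $\{2,\dots,K+2\}$. Round its probabilities to multiples of $1/\Delta$ that sum to one, moving each by at most $1/\Delta$. Call the result $\tilde\varphi_t$. On $\mathcal B$ we have $|\tilde\varphi_t-\varphi_t|\le C/\Delta$.

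For each $t$, take a center $j_t$ and $\Delta$ directed cycles through it that are otherwise disjoint, with lengths in the proportions given by $\tilde\varphi_t$. These $K$ components have $n_0$ agents in total. For each $t$, add $N=\Delta n_0$ followers who name only $j_t$. The resulting network is identified and has degrees at most $\Delta$.

Let $i$ follow $j_s$. By the renewal identity, $\sum_{k\ge0}\beta^kG^k_{j_sj_s}=1/(1-\tilde\varphi_s(\beta))$. Therefore
\[
R_{ij_s}=r_\beta(\tilde\varphi_s(\beta)),\qquad r_\beta(z):=\frac{z}{\beta(1-z)} .
\]
All the generating functions take values in $[-\beta^2,\beta^2]$ at $\beta$. On that interval $r_\beta$ is bi-Lipschitz, uniformly in $\beta\in\mathcal B$. Any other agent $l$ reachable from $i$ lies on just one cycle, so $G^k_{il}\le1/\Delta$ for all $k$. The other entries of row $i$ of $\R$ thus have sum of squares at most $\Lambda^2/\Delta$.

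Let $\mathbf F_t$ agree with $\G$ in the rows of the followers of $j_t$ and vanish elsewhere. These matrices are orthogonal, with $\|\mathbf F_t\|^2=N$. At $\beta=\beta_t$ we have $\varphi_s(\beta)=\varphi_0(\beta)$ for all $s\ne t$. Hence
\[
\R=r_\beta(\varphi_0(\beta))\,\G+g_t\mathbf F_t+\mathbf B_t,
\qquad g_t:=r_\beta(\varphi_t(\beta))-r_\beta(\varphi_0(\beta)),
\]
where $|g_t|\ge c^K$. Each follower row of $\mathbf B_t$ has squared norm at most $C/\Delta$, and each other row at most $C$. So $\|\mathbf B_t\|^2\le2CKN/\Delta$. Take $K=\lfloor c'\log\Delta\rfloor$ with $c'$ small. For large $\Delta$ this gives
\[
\|\mathbf B_t\|\le\tfrac1{10}|g_t|\sqrt{N/K}.
\]
Since $\ip{\mathbf F_t}{\I}=0$, $\ip{\mathbf F_t}{\G}=N$ and $\|\G\|^2\ge KN$, the squared distance from $\mathbf F_t$ to $\mathcal V_1$ is at least $N(1-1/K)\ge N/2$. Thus $\|\T\|\ge0.6\,|g_t|\sqrt N$ at $\beta=\beta_t$.

Let $P$ project onto the orthogonal complement of $W$ in the span of $(W,Z)$. This space has dimension at most $p$ and does not depend on $\beta$. The vectors $\mathbf F_t\X/(\sigma_x\sqrt N)$ are orthonormal. By Bessel's inequality, some $t$ has $\|P\mathbf F_t\X\|^2\le\sigma_x^2Np/K$. At that $\beta_t$,
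\[
\|P\T\X\|=\|g_tP\mathbf F_t\X+P\mathbf B_t\X\|\le1.1\,\sigma_x|g_t|\sqrt{Np/K}.
\]
Therefore $\varrho(Z)\le(1.1/0.6)^2p/K\le4p/K$. \qed

\subsection{Proofs of Propositions \ref{P1} and \ref{P2}}

\noindent\emph{Proof of Proposition \ref{P1}.}
Inequality \eqref{eq:resid} does not use row normalization, and $|\beta|^{L-1}\|\T\G^{L-1}\|\le\omega^{L-1}\|\T\|$. This proves the first claim.

For the second, we use the calculation behind Heine's formula for orthogonal polynomials. Let $\mu$ be the expected counting measure of the eigenvalues, so that $\ip{f(\G)}{g(\G)}=\int fg\,d\mu$. Put $(f_0,f_1,f_2)=(1,z,z^2/(1-\beta z))$. By Cramer's rule,
\[
\frac{\pi_2}{\psi}=\frac{\det\big[\int z^jf_k\,d\mu\big]_{j,k=0}^2}{\det\big[\int z^{j+k}d\mu\big]_{j,k=0}^2}.
\]
The denominator is positive by identification. Let $V(\lambda)$ be the Vandermonde determinant of $\lambda=(\lambda_1,\lambda_2,\lambda_3)$. The second divided difference of $f_2$ is $\prod_i(1-\beta\lambda_i)^{-1}$, so $\det[f_k(\lambda_i)]=V(\lambda)\prod_i(1-\beta\lambda_i)^{-1}$. The Cauchy--Binet formula now gives
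\[
\frac{\pi_2}{\psi}=\frac{\int V(\lambda)^2\prod_{i=1}^3(1-\beta\lambda_i)^{-1}\,d\mu^{\otimes3}}{\int V(\lambda)^2\,d\mu^{\otimes3}} .
\]
This is a weighted average of numbers between $(1+\omega)^{-3}$ and $(1-\omega)^{-3}$. \qed

\medskip\noindent\emph{Proof of Proposition \ref{P2}.}
The matrix $\tilde\G=\mathbf D^{1/2}\G\mathbf D^{-1/2}$ is symmetric, has spectral norm one, and defines an identified population. Let $h(\tilde\G)$ and $t(\tilde\G)$ be the residuals of $\tilde\G^2$ and $\tilde\G^2(\I-\beta\tilde\G)^{-1}$ after projection on $\I$ and $\tilde\G$. Similar matrices have equal traces, so \eqref{eq:rev} says that $Z^{\mathrm{rev}}=h(\G)'\X$. For the same reason,
\[
\ip{h(\G)'}{f(\G)}=\E\Tr\big(h(\G)f(\G)\big)=\ip{h(\tilde\G)}{f(\tilde\G)}
\]
for each of $f=f_0,f_1,f_2$. The first two cases, and the centering of $\X$, show that $Z^{\mathrm{rev}}$ is orthogonal to $W$. The third case and Proposition~\ref{P1} give
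\[
\ip{h(\G)'}{\T}=\ip{h(\tilde\G)}{t(\tilde\G)}\ge\sqrt{1-\beta^2}\,\|h(\tilde\G)\|\,\|t(\tilde\G)\|>0 .
\]
As $\E[(Z^{\mathrm{rev}})'\G\Y]=\psi\sigma_x^2\ip{h(\G)'}{\T}$, the sign claim follows. Finally, $f(\G)_{ij}=f(\tilde\G)_{ij}\sqrt{D_{jj}/D_{ii}}$. Hence $\|h(\G)\|^2\le\kappa\|h(\tilde\G)\|^2$ and $\|\T\|^2\le\|t(\G)\|^2\le\kappa\|t(\tilde\G)\|^2$. Substitute these into
\[
\varrho(Z^{\mathrm{rev}})=\frac{\ip{h(\G)'}{\T}^2}{\|h(\G)\|^2\|\T\|^2}
\]
to obtain the stated bound. \qed

\subsection{Proof of Theorem \ref{T3}}

\noindent\emph{Part (i).}
In an identified population, $\pi_2/\psi$ has the sign of
\[
\nu=\ip{\G^2}{\R}-\frac{\ip{\G^2}{\G}\ip{\G}{\R}}{\ip{\G}{\G}}-\frac{\ip{\G^2}{\I}\ip{\I}{\R}}{\ip{\I}{\I}} .
\]
Choose an integer $r>1/\beta$ and put $\lambda=1/r$. The Hamming graph on $\{1,\dots,q\}^r$ links two agents when they differ in exactly one coordinate. It is regular, so $\G$ is symmetric. Its eigenvalues are $1-jq/(r(q-1))$, with multiplicities $\binom rj(q-1)^j$, for $0\le j\le r$.

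Put $m=rq^{r-1}$ and let $q\to\infty$. For $f,g\in\{z,\,z^2,\,z^2/(1-\beta z)\}$, the terms with $j\neq r-1$ contribute $O(q^{r-2})$ to $\Tr(f(\G)g(\G))$. For $j=r$ this is because the eigenvalue is $O(1/q)$ and $f(0)=g(0)=0$. Hence $\Tr(f(\G)g(\G))/m\to f(\lambda)g(\lambda)$.

Now take the disjoint union of this graph and a star with $m$ leaves. Both $\Tr\G^2$ and $\Tr\R$ are $O(m)$, and the number of agents exceeds $q^r$. So the last term of $\nu$ is $o(m)$. Using \eqref{eq:star},
\[
\frac\nu m\to\frac{\lambda^4}{1-\beta\lambda}-\frac{\lambda^3}{1+\lambda^2}\Big(\frac{\lambda^3}{1-\beta\lambda}+\frac{\beta}{1-\beta^2}\Big)
=\frac{\lambda^3}{1+\lambda^2}\Big(\frac{\lambda}{1-\beta\lambda}-\frac{\beta}{1-\beta^2}\Big).
\]
The limit is negative, because $z/(1-\beta z)$ increases on $[0,1]$ and $\lambda<\beta$. A large $q$ proves the first claim.

With this $q$, draw the star with probability $\xi$ and the Hamming graph otherwise. Each has agents at distance two, so every such population is identified. At $\xi=1/2$ we have $\nu<0$. At $\xi=0$ we have $\nu>0$ by Proposition~\ref{P1}. By continuity, $\nu=0$ at some $\xi$ in between.

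\medskip\noindent\emph{Part (ii).}
Let $s=\lfloor\Delta^{1/3}\rfloor\ge2$ and $m=s^2$. Take classes $A_0,\dots,A_{L+3}$ with
\[
|A_0|=m^2,\qquad|A_1|=\dots=|A_{L+1}|=m,\qquad|A_{L+2}|=s^3,\qquad|A_{L+3}|=s .
\]
The agents of $A_0$ are leaves, with $m$ attached to each agent of $A_1$. Join $A_l$ completely to $A_{l+1}$ for $1\le l\le L$ and for $l=L+2$. Join each agent of $A_{L+2}$ to $s$ agents of $A_{L+1}$, so that each agent of $A_{L+1}$ receives $m$ such links. Degrees are $1$ in $A_0$, $2m$ in $A_1,\dots,A_{L+1}$, $2s$ in $A_{L+2}$ and $s^3$ in $A_{L+3}$. None exceeds $\Delta$, and the network is connected and identified.

For $t\ge1$, the entry $G^t_{ij}$ is at most the reciprocal of the smallest degree among the neighbors of $j$. So $G^t_{ij}\le1/(2m)$ for $j\in A_0\cup A_2\cup\dots\cup A_L$, and $G^t_{ij}\le1/(2s)$ for all $j\notin A_1$. Now suppose that $j\in A_1$ and that $i$ is neither $j$ nor one of its leaves. A walk from $i$ must first enter $j$ from $A_2$, so $G^t_{ij}\le t/(2m)$.

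By symmetry, $R_{ij}$ takes a common value $b$ over all leaves $i$ and their neighbors $j$. Put $\mathbf B=\R-b\G$. Its rows have $\ell_1$ norm at most $2\Lambda$. We bound the sum of $B_{ij}^2$ over pairs at distance at most $L$, with constants that depend only on $\beta$.
\begin{itemize}
\item In each of the $m^2$ leaf rows, all these entries are $O(1/m)$. Each row contributes $O(1/m)$.
\item In each of the $s^3$ rows of $A_{L+2}$, all entries are $O(1/s)$. Each row contributes $O(1/s)$.
\item Each of the remaining $(L+1)m+s$ rows contributes $O(1)$.
\end{itemize}
The total is $O(Lm)$. Matrices in $\mathcal V_L$ are supported on these pairs, and $P_L\T=(P_L-P_1)\mathbf B$. Hence $\|P_L\T\|^2\le\|P_L\mathbf B\|^2=O(Lm)$.

A walk from a leaf $i$ is in $A_{L+3}$ at time $L+3$ with probability $2^{-L-2}$. It can be there only at times of the same parity, so no terms cancel in the series for $\R$, and
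\[
\Big|\sum_{j\in A_{L+3}}R_{ij}\Big|\ge|\beta|^{L+1}2^{-L-2}.
\]
On these entries $\T$ equals $\R$. By the Cauchy--Schwarz inequality, $\|\T\|^2\ge m^2(|\beta|/2)^{2L+2}/(4s)$. Dividing gives $\varrho_L=O\big(L(2/|\beta|)^{2L}/s\big)$, and $s\ge\Delta^{1/3}/2$.

\medskip\noindent\emph{Part (iii).}
Take the networks $\G_v$ of Appendix~\ref{SA2}, with $\Delta$ and $N$ large. Their strongly connected components are singletons, the pairs in the sinks, and the class $Q$. Within each component, $g_{ij}=g_{ji}$. Assign integer levels $l(i)$ that are constant on these components and increase strictly along all other links. For $\theta>1$, set
\[
A_{ij}=A_{ji}=\theta^{l(i)}g_{ij}\qquad\text{whenever }g_{ij}>0,
\]
and give weight zero to unlinked pairs. This is well defined, since mutual links lie inside components. As $\theta\to\infty$, the row normalization of $\mathbf A$ converges to $\G_v$. In particular, it is identified for large $\theta$.

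Mix these undirected networks with probabilities $\xi$, and put $a_\theta(\xi)=\ip{\I}{\R}/\ip{\I}{\I}$. The continuous map
\[
\Phi_\theta(\xi)=\big(\ip{\G^k}{\R-a_\theta(\xi)\I-b\G}\big)_{k=1}^L,\qquad b=\frac1{4-\beta},
\]
converges uniformly to the affine map $\Phi$ of \eqref{eq:Phi}. The origin is interior to the image of $\Phi$. Choose preimages of the vertices of a small simplex around the origin and extend affinely. This gives a continuous map $\sigma$, from a closed ball around the origin to the probability vectors, with $\Phi(\sigma(z))=z$. For large $\theta$, the map $z\mapsto z-\Phi_\theta(\sigma(z))$ sends the ball into itself. By Brouwer's theorem it has a fixed point, at which $\Phi_\theta(\sigma(z))=0$. In that population, $\R-a_\theta\I-b\G$ is orthogonal to $\mathcal V_L$, so $\varrho_L=0$. \qed

\end{document}
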